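# The Limits of Hermitian Spectral Clustering on Directed Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hermitian spectral clustering places the vertices of a directed graph in the complex plane using one eigenvector of a Hermitian matrix. Zhang, Dong and Cucuringu derived such a matrix from the likelihood of a source–sink block model and bounded its error from above. We determine how far this approach can be improved when degrees are logarithmic. For communities of equal size, we find the exact error exponent of their method. It is optimal only on two curves of parameters, and the worst-case ratio between the numbers of edges that it and an optimal method need for exact recovery is $11.81\ldots$. We then find the exact recovery threshold of the whole Hermitian family, allowing the weights and the rounding line to depend on the graph. This threshold is worse than the information-theoretic one if and only if the communities have unequal proportions and $2\sqrt{\eta(1-\eta)}\,q<p<q$. Here $p,q$ are the edge probabilities within and between communities and $\eta$ is the direction noise. Finally, we construct a matrix that attains the optimal exponent. It is Hermitian on both sides of this window, and real and non-symmetric inside it.

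## 1 Introduction

The communities of a directed graph affect both where edges appear and which way they point. A Hermitian matrix can store the first kind of information in its real part and the second in its imaginary part. One complex eigenvector then gives a planar picture of the graph, which $k$-means cuts in two. To use this method, one has to decide how to weight the two parts.

Zhang, Dong and Cucuringu [1] proposed a statistical answer. They wrote maximum likelihood estimation (MLE) in the two-community directed stochastic block model (DSBM) as the maximization of $x^*\widetilde Hx$ over $x\in\{1,i\}^N$, and relaxed this problem to the top eigenvector of $\widetilde H$. At degrees of order $\log N$, their theorem bounds the misclassified fraction by a constant. It leaves open whether the relaxation keeps the accuracy of the likelihood, whether other weights do better, and whether any weights are optimal. We answer these three questions.

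*The exact cost of the relaxation (Section 4).* For equal sizes, the relaxation acts as a likelihood ratio test whose edge density term is multiplied by an explicit factor. We compute its exponent $D_{\rm SC}$ and compare it with the optimal exponent $D$. The infimum of $D_{\rm SC}/D$ is $1-2^{-1/2}(1+\sqrt2)^{1-1/\sqrt2}=0.0846\ldots$ (Theorem 1).

*A lower bound for all Hermitian weights (Section 5.1).* Because its eigenvalue is real, a Hermitian eigenvector can only perform tests that satisfy a certain quartic inequality. We show that this is the only obstruction. This gives the exact threshold of the family and identifies when it is suboptimal (Theorem 2).

*An optimal matrix (Section 5.2).* We give weights that do not depend on the community sizes and attain the exponent $D$. The resulting algorithm needs no model parameters and does not return to the edges after computing eigenvectors (Theorem 3).

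**Related work.** Hermitian methods for directed clustering were developed in [2, 3, 4]. The guarantees in [1, 2, 4] are upper bounds that do not locate the exact recovery threshold. Aalipur and Qin [5] obtain exact recovery in general directed block models at polynomially large degrees. The quantity $D$ is the Chernoff–Hellinger divergence of Abbe and Sandon [6], and likelihood refinement is known to attain such limits in labeled and directed models [7, 8]. We use $D$ as a benchmark and claim no novelty for it.

For undirected graphs, Abbe, Fan, Wang and Zhong [9] proved that one eigenvector is optimal for two symmetric communities. A. Y. Zhang [10] found the exact exponent of adjacency spectral clustering, and Zhou [11] reached the oracle rate from a spectral representation supplemented by degrees.

The closest work is that of Dhara, Gaudio, Mossel and Sandon [12], extended in [13]. In the censored block model, they show that one fixed real symmetric encoding is usually suboptimal while two are optimal. We borrow their view of a spectral algorithm as a hyperplane in the space of degree profiles. Their obstruction is that a real encoding fixes the ratio between the weights of the two edge types. A complex encoding has no such restriction, and our obstruction is different. Our lower bound also covers encodings that depend on the graph or degenerate as $N$ grows. The perturbation analysis combines leave-one-out arguments [9] with a Neumann expansion, as in [14]. Coste and Stephan [15] advocated using the left and right eigenvectors of a non-symmetric matrix for clustering.

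## 2 Preliminaries

Let $A$ be the adjacency matrix of a directed graph on $N$ vertices, let $J$ be the all-one matrix, and put $L=\log N$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. As in [1], a *top* eigenvector belongs to an eigenvalue of largest modulus. "With high probability" (w.h.p.) means with probability tending to one.

### 2.1 Directed stochastic block model

There is a source community $\mathcal C_1$ and a sink community $\mathcal C_2$, of sizes $n_1,n_2$, with $n_j/N\to\pi_j\in(0,1)$. Pairs of vertices are independent. A pair inside a community is joined with probability $p$, in a uniformly random direction. A pair across the communities is joined with probability $q$, and the edge points to the sink with probability $1-\eta$. Throughout,
$$p=aL/N,\qquad q=bL/N,$$
where $a,b>0$ and $\eta\in(0,1/2)$ are fixed. We write
$$s=1-2\eta,\quad \rho=\sqrt{1-s^2}=2\sqrt{\eta(1-\eta)},\quad \delta=a-b,\quad m=sb,$$
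$$\omega_r=2\log\frac{a}{\rho b},\qquad \omega_i=\log\frac{1-\eta}{\eta}.$$
For $f\in\mathbb C^2$, let $\Delta f=f_1-f_2$ and $f^\pm=\pi_1f_1\pm\pi_2f_2$. We identify $f$ with the vector in $\mathbb C^N$ that equals $f_j$ on $\mathcal C_j$.

Errors are counted up to exchanging the two labels. A method *has exponent* $E$ if w.h.p. it misclassifies $N^{1-E+o(1)}$ vertices when $E<1$, and none when $E>1$. The exponents in our theorems are homogeneous of degree one in $(a,b)$. Their ratios therefore compare the numbers of edges needed for exact recovery.

### 2.2 Hermitian spectral clustering

For $w=(w_r,w_i,w_c)\in\mathbb R^3$ with $(w_r,w_i)\ne0$, let
$$H(w)=w_r(A+A^T)+iw_i(A-A^T)+w_cJ.$$
The matrix of [1] is $\widetilde H=H(w)-w_cI$ with
$$w_r=\omega_r+o(1),\qquad w_i=\omega_i,\qquad w_c=(-2\delta+o(1))L/N.$$
The matrix of [2] is $H(0,1,0)$.

An eigenvector of $H(w)$ is an *$\varepsilon$-outlier* if its eigenvalue has modulus at least $\varepsilon L\sqrt{w_r^2+w_i^2}$. A *half-plane rounding* of $v\in\mathbb C^N$ splits the vertices into $\{u:\Re(\nu v_u)>h\}$ and its complement, where $|\nu|=1$ and $h\in\mathbb R$.

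By *2-means* we mean choosing two centers whose cost is within a constant factor of optimal and assigning each vertex to the nearer one, with ties going to a fixed side. This is a half-plane rounding. The method SC-MLE of [1] applies 2-means to the top eigenvector of $\widetilde H$. Its adaptive version LE-SC alternates this step with moment estimates of $p,q,\eta$.

## 3 Methodology: eigenvectors as flow tests

### 3.1 Flow profiles and linear tests

The *profile* $X_u\in\mathbb R_+^4$ of a vertex $u$ lists its numbers of edges to $\mathcal C_1$, from $\mathcal C_1$, to $\mathcal C_2$ and from $\mathcal C_2$, each divided by $L$. Its limiting means for a source and for a sink are
$$\mu_1=\Big(\tfrac{\pi_1a}2,\tfrac{\pi_1a}2,\pi_2b(1-\eta),\pi_2b\eta\Big),\qquad \mu_2=\Big(\pi_1b\eta,\pi_1b(1-\eta),\tfrac{\pi_2a}2,\tfrac{\pi_2a}2\Big).$$
Let $T^j_u$ be the sum of the two coordinates that concern $\mathcal C_j$, and let $F_u^j$ be their difference, outgoing minus incoming. These are the total flow and the net flow from $u$ to $\mathcal C_j$. We describe $g\in\mathbb R^4$ by the vectors $\alpha,\beta\in\mathbb R^2$ for which
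$$g\cdot X_u=\sum_{j=1}^2(\alpha_jT_u^j+\beta_jF_u^j).$$
In these coordinates, $g\cdot(\mu_1-\mu_2)=\delta\alpha^-+m\beta^+$.

For $g\neq0$, the *test* $(g,h)$ calls $u$ a source when $g\cdot X_u>h$. Its exponent is
$$E(g,h)=\min\Big\{\inf_{g\cdot x\le h}I_1(x),\ \inf_{g\cdot x\ge h}I_2(x)\Big\},\qquad I_j(x)=\sum_{k=1}^4\Big(x_k\log\frac{x_k}{\mu_{jk}}-x_k+\mu_{jk}\Big),$$
where $I_j=\infty$ outside $\mathbb R_+^4$. The likelihood ratio test has $g^*=2\log(\mu_1/\mu_2)$ coordinatewise, that is,
$$\alpha^*=(\omega_r,-\omega_r),\qquad\beta^*=(\omega_i,\omega_i),\qquad h^*=2\delta(\pi_1-\pi_2).$$
Since the logarithm is increasing,
$$\delta\omega_r+m\omega_i=g^*\cdot(\mu_1-\mu_2)>0.\tag{1}$$
The benchmark is
$$D=\max_{0\le t\le1}\sum_k\big(t\mu_{1k}+(1-t)\mu_{2k}-\mu_{1k}^t\mu_{2k}^{1-t}\big).$$
No estimator achieves exact recovery when $D<1$. Appendix B recalls the argument and proves the following version of the geometry in [6, 12].

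**Lemma 1.** *The function $E$ is lower semicontinuous, and $E(g,h)>0$ if and only if $g\cdot\mu_2<h<g\cdot\mu_1$. Its maximum is $E(g^*,h^*)=D$. If a closed cone $\mathcal K$ does not contain $g^*$, then the supremum of $E(g,h)$ over $g\in\mathcal K\setminus\{0\}$ and $h\in\mathbb R$ is smaller than $D$.*

### 3.2 The tests available to a Hermitian eigenvector

To first order, an outlier eigenvector with community averages $y_1,y_2$ places $u$ at a real multiple of $\sum_jy_j(w_rT_u^j+iw_iF_u^j)$, plus a constant. Averaging over each community must return $y_1$ and $y_2$. Hence $w_r\delta y^-+iw_imy^+$ must be a *real* multiple of $\Delta y$. In terms of $g$, this condition involves the quadratic forms
$$U(g)=\delta\beta^-\Delta\alpha-(\delta\alpha^-+m\beta^+)\Delta\beta,\qquad V(g)=m\,\alpha^+\Delta\alpha .$$
The next result, proved in Appendix C, makes this precise.

**Proposition 1.** *Fix $\varepsilon>0$. W.h.p. the following holds uniformly over all $w$ with $w_r^2+w_i^2=1$ and all $\varepsilon$-outlier eigenvectors $v$ of $H(w)$. There are $g\in\mathbb R^4$ and $\gamma_0\in\mathbb R$ such that*
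$$\max_u|\Re v_u-\gamma_0-g\cdot X_u|\le o(1)\|g\|,\qquad |w_r^2U(g)-w_i^2V(g)|\le o(1)\|g\|^2 .$$

The error is measured against $\|g\|$, which can be much smaller than the diameter of the embedding. This lets us handle a nearly flat embedding that is cut across its thin direction.

## 4 Spectral relaxation of the MLE: exact error analysis

In this section $\pi_1=\pi_2=1/2$, so that $D=\frac12\big(a+b-\sqrt{2ab(1+\rho)}\big)$. Define
$$\theta=\arg(\omega_rb-2\delta+i\omega_im)\in(0,\pi),\qquad r=\tan(\theta/2),$$
$$\Psi(t_1,t_2)=a+b-ae^{-t_1}\cosh t_2-be^{t_1}(\cosh t_2-s\sinh t_2),$$
$$D_{\rm SC}=\tfrac12\sup_{t\ge0}\Psi(tr\omega_r,t\omega_i).$$
The constraint $x\in\{1,i\}^N$ holds the two communities at a right angle. After relaxation, the angle becomes $\theta$, and the density weight $\omega_r$ of the likelihood ratio test becomes $r\omega_r$.

**Theorem 1 (Exact exponent of SC-MLE).** *Let $\pi_1=\pi_2$.*

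*(a) SC-MLE has exponent $D_{\rm SC}$. So does one iteration of LE-SC started from any partition with $o(N)$ errors. If $D_{\rm SC}<1$, then w.h.p. every half-plane rounding of the same eigenvector makes at least $N^{1-D_{\rm SC}-o(1)}$ errors.*

*(b) $D_{\rm SC}=D$ if and only if $\rho=a/b$ or $\rho=(a/b)e^{1-a/b}$.*

*(c) The infimum of $D_{\rm SC}/D$ over all $a,b,\eta$ is*
$$\kappa=1-2^{-1/2}(1+\sqrt2)^{1-1/\sqrt2}=\frac1{11.81\ldots}.$$

The proof is in Appendix D.1. Since $D_{\rm SC}>0$, the misclassified fraction always decays polynomially in $N$. The $\Theta(\cdot)$ in Corollary 1 of [1] is thus valid only as an upper bound. On the other hand, when $D_{\rm SC}<1<D$, exact recovery is possible but the true partition is w.h.p. not a fixed point of LE-SC.

The method is never optimal when $p=q$. There, numerical evaluation gives $D_{\rm SC}/D\approx0.95$ at $\eta=0.1$, and about $0.72$ as $\eta\to0$. The constant $\kappa$ is approached by letting $\eta\to0$ and then $a/b\to\infty$.

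**A correction for equal sizes.** Replace $w_c$ by $-w_rq$ and use the algebraically largest eigenvalue. This restores the right angle, and 2-means then has exponent $D$ (Appendix D.1). For unequal sizes, a correction need not exist.

## 5 The best Hermitian weights and an optimal algorithm

### 5.1 The threshold of the Hermitian family

The proportions $\pi_1,\pi_2$ are now arbitrary. Define
$$D_{\rm Herm}=\sup\{E(g,h):\ g\ne0,\ h\in\mathbb R,\ U(g)V(g)\ge0\}.$$

**Theorem 2 (Limit of one Hermitian eigenvector).**

*(a) Let $D_{\rm Herm}<1$ and $\varepsilon>0$. W.h.p. the following holds for all $w$ and all $\varepsilon$-outlier eigenvectors $v$ of $H(w)$ simultaneously. Every half-plane rounding of $v$ makes at least $N^{1-D_{\rm Herm}-\varepsilon}$ errors. Moreover, some disc of radius $\varepsilon\max_{u,u'}|v_u-v_{u'}|$ contains that many vertices of each community. If $a\ne b$, these conclusions cover every top eigenvector of every $H(w)$ and of every $H(w)-w_cI$.*

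*(b) Let $D_{\rm Herm}>1$. There are constants $w_r,w_i,c$ and $\varepsilon>0$ such that w.h.p. some half-plane rounding of an $\varepsilon$-outlier eigenvector of $H(w_r,w_i,cL/N)$ makes no errors.*

*(c) $D_{\rm Herm}<D$ if and only if $\pi_1\ne\pi_2$ and $\rho b<a<b$. Otherwise $D_{\rm Herm}=D$.*

The proof is in Appendix D.2. For every $a/b,\eta,\pi_1$ as in (c), scaling $(a,b)$ gives an interval of densities with $D_{\rm Herm}<1<D$. On that interval every iterate of LE-SC fails, whatever its initialization. Weights and a rounding line chosen with knowledge of the true labels also fail. By the statement about discs, a curved boundary cannot separate the communities with a margin proportional to the diameter of the embedding.

The window comes from evaluating the two forms at the likelihood ratio test:
$$U(g^*)=2(\pi_1-\pi_2)\,\delta\,\omega_r\omega_i,\qquad V(g^*)=2(\pi_1-\pi_2)\,m\,\omega_r^2.\tag{2}$$
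Suppose $\pi_1\ne\pi_2$ and $\omega_r\neq0$. By Proposition 1 and Lemma 1, fixed weights $w_r,w_i$ can be optimal only if
$$\Big(\frac{w_i}{w_r}\Big)^2=\tau:=\frac{\delta\,\omega_i}{m\,\omega_r}.$$
The likelihood weights satisfy this only when $\delta\omega_r=m\omega_i$. In the window, $\tau$ is negative and no real weights satisfy it.

### 5.2 An optimal algorithm

A negative $\tau$ still defines a matrix. Assume $a\notin\{b,\rho b\}$, and put
$$\iota=\sqrt{-\tau},\qquad \Lambda=\frac{\delta\omega_r+m\omega_i}{2\omega_r},\qquad M=(A+A^T)+\iota(A-A^T)+(\Lambda-a)\frac LNJ,$$
$$y=\alpha^*+\beta^*/\iota,\qquad y'=\alpha^*-\beta^*/\iota .$$
Outside the window, $\iota$ is imaginary and $M$ is Hermitian. Inside it, $M$ is real and non-symmetric.

**Algorithm 1.** Input: the adjacency matrix $A$.

1. Split the vertices by the sign of out-degree minus in-degree. Estimate $a,b,\eta$ by the empirical edge frequencies of this partition, and use these estimates below.
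2. Compute top eigenvectors $v$ of $M$ and $v'$ of $M^T$.
3. Apply 2-means to $v$. Name the clusters $S_1,S_2$ so that their centers satisfy $|c_1y_2-c_2y_1|\le|c_2y_2-c_1y_1|$.
4. Rescale $v$ and $v'$ to have averages $y_1$ and $y_1'$ on $S_1$.
5. Call $u$ a source if and only if
$$\frac\Lambda2\Re(v_u+v_u')>\big((\Lambda-a)\omega_r+2\delta\big)\frac{|S_1|-|S_2|}N .$$

If a step is undefined, the output is arbitrary. When $M$ is Hermitian we have $v'=\bar v$, so the output is a half-plane rounding of a single top eigenvector.

**Theorem 3 (Optimality).** *If $a\notin\{b,\rho b\}$, then Algorithm 1 has exponent $D$ for all $\pi_1,\pi_2$.*

The proof is in Appendix D.3. At the two excluded values, Theorem 2(b,c) still provides a Hermitian matrix and a half-plane that give exact recovery whenever $D>1$.

## 6 Discussion

The weights that represent the likelihood on $\{1,i\}^N$ are generally different from the weights whose eigenvector performs the likelihood ratio test. For equal sizes, the difference costs a factor of at most $11.81\ldots$ in edges, and changing one coefficient removes it. For unequal sizes, there is a window in which no choice of Hermitian weights removes it.

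The gap in Theorem 2(c) is strict, but we have not determined its largest size and do not claim that it is numerically large. The lower bound concerns one outlier eigenvector of $H(w)$. It does not cover degree-normalized matrices, several eigenvectors, or refinement steps that revisit the edges. Extending the classification to more than two communities remains open.

## A Summary of notation for the proofs

| Symbol | Meaning |
|---|---|
| $P$ | the block-constant matrix $\mathbb EA+\frac p2I$ |
| $Z$ | $A-P$ |
| $W(z)$, for $z\in\mathbb C^2$ | $[z_1(A+A^T)+z_2(A-A^T)]/L$ |
| $W_0(z)$, $R(z)$ | the same expression with $P$, respectively $Z$, in place of $A$ |
| $\mathbf 1$, $\mathbf 1_j$ | the all-one vector and the indicator of $\mathcal C_j$ |
| $N_j(S)$ | the number of $u\in\mathcal C_j$ with $X_u\in S$ |

We use two published results.

**Spectral norm** [16, Theorem 5.2]. Let $G$ be the adjacency matrix of an undirected graph on $n$ vertices with independent edges. If $n\max_{u,u'}\mathbb EG_{uu'}\le d$ and $d\ge c_0\log n$ for a fixed $c_0>0$, then $\|G-\mathbb EG\|=O(\sqrt d)$ w.h.p.

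**Gärtner–Ellis** [17, Theorem 2.3.6]. Suppose that $L^{-1}\log\mathbb Ee^{L\vartheta\cdot X}$ converges to a function of $\vartheta\in\mathbb R^4$ that is everywhere finite and differentiable, with Legendre transform $\mathcal I$. Then $\limsup L^{-1}\log\mathbb P(X\in S)\le-\inf_S\mathcal I$ for closed $S$, and $\liminf L^{-1}\log\mathbb P(X\in S)\ge-\inf_S\mathcal I$ for open $S$.

## B Proofs for flow tests

### B.1 Proof of Lemma 1

The sets $\{I_j\le c\}$ are compact and convex. We have $E(g,h)>c$ exactly when $g\cdot x>h$ on the first and $g\cdot x<h$ on the second. This is an open condition, which gives semicontinuity. Taking $c=0$ gives the criterion for $E>0$.

Note that $I_2(x)-I_1(x)=\frac12(g^*\cdot x-h^*)$. Along the curve $x_t=\mu_1^t\mu_2^{1-t}$, this difference is negative at $t=0$ and positive at $t=1$. It therefore vanishes at some $x^*=x_t$ with $0<t<1$. This $t$ is a critical point of the concave function that defines $D$, and the value of that function is $tI_1(x_t)+(1-t)I_2(x_t)$. Hence
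$$I_1(x^*)=I_2(x^*)=D,\qquad\nabla I_1(x^*)=-\tfrac{1-t}2g^*,\qquad\nabla I_2(x^*)=\tfrac t2g^*.$$
Convexity gives $E(g^*,h^*)=D$. For any test, $x^*$ lies in one of the two closed half-spaces, so $E\le D$.

If $g\neq0$ is not a positive multiple of $g^*$, choose $d$ with $g\cdot d<0<g^*\cdot d$. Take $d$ so short that $I_1(x^*+d)$ and $I_2(x^*-d)$ are at most some $D'<D$. Let $g'$ satisfy $g'\cdot d<0$. For every $h$, either $g'\cdot(x^*+d)\le h$ or $g'\cdot(x^*-d)\ge h$. Thus $E(g',h)\le D'$ for all $g'$ near $g$ and all $h$. Compactness of the unit sphere of $\mathcal K$ completes the proof. ∎

### B.2 Typical graphs

**Lemma 2.** *There are sets of graphs $\mathcal G_N$, of probability tending to one, such that every sequence of graphs chosen from them has the following properties.*

- *(T1) $\|Z\|=O(\sqrt L)$ and $\max_u\|X_u\|=O(1)$.*
- *(T2) $N_j(S)\le N^{1-\inf_SI_j+o(1)}$ for every closed $S$. Also $N_j(S)\ge N^{1-\inf_SI_j-o(1)}$ for every open $S$ with $\inf_SI_j<1$.*
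- *(T3) For every fixed $K$, $\|R^2(I-R)^{-1}\mathbf 1_j\|_\infty\to0$ uniformly over $R=R(z)$ with $|z_1|,|z_2|\le K$.*

We call such a sequence *typical*. All later proofs are deterministic arguments along typical sequences. Weights and roundings may therefore depend on the graph, and uniformity follows by passing to subsequences.

*Proof.* It suffices to establish countably many statements w.h.p., since a diagonal argument then produces $\mathcal G_N$.

**(T1).** Each triangular part of $A$ has independent entries. Apply the spectral norm bound to the bipartite graph that has this part as its biadjacency matrix. The bound on profiles follows from Chernoff's inequality and a union bound.

**(T2).** For $u\in\mathcal C_j$, independence of pairs gives
$$L^{-1}\log\mathbb Ee^{L\vartheta\cdot X_u}\to\sum_k\mu_{jk}(e^{\vartheta_k}-1).$$
The Legendre transform of this limit is $I_j$. Gärtner–Ellis and Markov's inequality give the upper bound for closed balls with rational center and radius. It extends to closed sets by (T1), compactness and lower semicontinuity of $I_j$.

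For the lower bound it suffices to treat rational open balls $S$. Fix $Y\subset\mathcal C_j$ of size $\lfloor N/L^2\rfloor$. Each vertex of $Y$ has a neighbor in $Y$ with probability $O(1/L)$, so w.h.p. at least half of them have none. Conditionally on the graph inside $Y$, the profiles of these vertices are independent and have the same limiting cumulant function as above. Thus $N_j(S)$ dominates a binomial variable with mean at least $N^{1-\inf_SI_j-o(1)}\to\infty$. Chebyshev's inequality gives the claim.

**(T3).** Fix $z$ and $0<\varepsilon\le1/8$. On the event (T1), $\|R\|=O(L^{-1/2})$ and $\|R\mathbf 1_j\|_\infty=O(1)$. Put $f=(I-R)^{-1}\mathbf 1_j-\mathbf 1_j$. Then $f=R\mathbf 1_j+Rf$, and the vector to be bounded is $Rf$.

Let $R^{(u)}$ be $R$ with row and column $u$ set to zero. Define $f^{(u)}$ from $R^{(u)}$ in the same way if $\|R^{(u)}\|\le L^{-1/3}$, and put $f^{(u)}=0$ otherwise. Then $f^{(u)}$ is independent of the edges at $u$, its $u$th entry is zero, and $\|f^{(u)}\|^2\le4NL^{-2/3}$. Let $B_u=1+\|f^{(u)}\|_\infty$.

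Let $\varphi$ be the real or imaginary part of $f^{(u)}/B_u$. Conditionally on $\varphi$, for each fixed real $\vartheta$,
$$\log\mathbb E\exp\Big(\vartheta\sum_kZ_{uk}\varphi_k\Big)\le\max(p,q)\,\vartheta^2e^{|\vartheta|}\|\varphi\|^2=o(L).$$
The same holds with $Z_{ku}$ in place of $Z_{uk}$. Taking $|\vartheta|$ large in Chernoff's bound shows that
$$|(Rf^{(u)})_u|\le\varepsilon B_u\tag{3}$$
fails with probability at most $N^{-10}$. So w.h.p. (3) holds for all $u$ and all $z$ in a $1/N$-net of the polydisc, which has $O(N^4)$ points.

Assume (T1) and (3). The resolvent identity gives
$$f-f^{(u)}=(I-R)^{-1}(R-R^{(u)})(\mathbf 1_j+f^{(u)}).$$
The vector $(R-R^{(u)})(\mathbf 1_j+f^{(u)})$ has $u$th entry $(R\mathbf 1_j)_u+(Rf^{(u)})_u$. Its other entries are $R_{ku}\mathbf 1_j(u)$. Hence $\|f-f^{(u)}\|\le K_1+2\varepsilon B_u$ for a constant $K_1$, and so $B_u\le2(1+K_1+\|f\|_\infty)$. For large $N$,
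$$|(Rf)_u|\le\varepsilon B_u+\|R\|\,\|f-f^{(u)}\|\le2\varepsilon B_u\le4\varepsilon\big(O(1)+\|Rf\|_\infty\big).$$
It follows that $\|Rf\|_\infty=O(\varepsilon)$ on the net. The map $z\mapsto Rf$ is $O(\sqrt N)$-Lipschitz, so the bound extends to the whole polydisc. ∎

### B.3 Counting errors

A sequence of labelings *follows* the test $(g,h)$ if, for each $\varepsilon>0$ and all large $N$, it calls $u$ a source whenever $g\cdot X_u>h+\varepsilon$ and a sink whenever $g\cdot X_u<h-\varepsilon$.

**Lemma 3.** *Along a typical sequence, labelings that follow $(g,h)$ differ from the true labels at $N^{1-E(g,h)+o(1)}$ vertices if $E(g,h)<1$, and eventually at none if $E(g,h)>1$.*

*Proof.* Misclassified sources have $g\cdot X_u\le h+\varepsilon$, and misclassified sinks have $g\cdot X_u\ge h-\varepsilon$. Apply (T2) and let $\varepsilon\to0$. Since the level sets of $I_j$ are compact, this gives the upper bound.

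For the lower bound, apply (T2) to $\{g\cdot x<h-\varepsilon\}$ for sources and to $\{g\cdot x>h+\varepsilon\}$ for sinks. If $g\cdot\mu_1<h$ or $g\cdot\mu_2>h$, one of the two infima is zero for small $\varepsilon$. Otherwise the hyperplane $g\cdot x=h$ meets the open orthant. The two infima then converge to those in $E(g,h)$, because $I_j$ is continuous on $\mathbb R^4_+$. ∎

**Moment estimates.** By (T2), all but $o(N)$ vertices of $\mathcal C_j$ have profile $\mu_j+o(1)$. By (T1), any $o(N)$ vertices meet only $o(NL)$ edges. Thus any partition with $o(N)$ errors gives consistent estimates of $a,b,\eta$.

**Impossibility for $D<1$.** This is the argument of [6]. For small $\varepsilon$, (T2) gives a diverging number of sources $u$ with $g^*\cdot X_u<h^*-\varepsilon$, and of sinks $u'$ with $g^*\cdot X_{u'}>h^*+\varepsilon$. Swapping such a pair increases the log-likelihood by $\frac L2g^*\cdot(X_{u'}-X_u)+o(L)>0$. Under the uniform prior on labelings with sizes $n_1,n_2$, the posterior probability of the truth therefore tends to zero in probability. So every estimator fails w.h.p.

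## C Proofs in perturbation analysis

### C.1 A uniform entrywise expansion

**Lemma 4.** *Fix $K$ and a typical sequence. Suppose $|z_1|,|z_2|\le K$ and $v=W(z)v+\gamma\mathbf 1$. Then $y=(I-R(z))v$ is constant on each community, and*
$$v_u=\gamma+\sum_jy_j(z_1T_u^j+z_2F_u^j)+\sum_jy_je_{uj},\tag{4}$$
$$\Delta y=z_1\delta y^-+z_2my^++\sum_jy_je_{0j},\tag{5}$$
*where $\pi_j$ is read as $n_j/N$. Uniformly in $z$ and $u\in\{0,1,\dots,N\}$, we have $|e_{uj}|\le o(1)\|z\|^2$. If $z_1$ is real, then also $|\Im e_{uj}|\le o(1)\|z\||z_2|$.*

*Proof.* The vector $y=W_0v+\gamma\mathbf 1$ is constant on communities. Since $v=y+R(I-R)^{-1}y$,
$$v=\gamma\mathbf 1+Wy+WR(I-R)^{-1}y,\qquad y=\gamma\mathbf 1+W_0y+W_0R(I-R)^{-1}y.$$
The first identity is (4), with $e_{uj}=(WR(I-R)^{-1}\mathbf 1_j)_u$. Subtracting the two values of the second gives (5), where $e_{0j}$ is the difference of the two values of $W_0R(I-R)^{-1}\mathbf 1_j$.

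The entries of $W_0$ are $O(1/N)$, so $\|W_0R(I-R)^{-1}\mathbf 1_j\|_\infty=O(L^{-1/2})$. Together with (T3), this shows that $e_{uj}=o(1)$ uniformly on the polydisc of radius $2K$.

Each $e_{uj}$ is holomorphic on that polydisc, has real Taylor coefficients, and has no terms of degree below two. By Cauchy's estimates, its coefficient of $z_1^kz_2^l$ is at most $o(1)(2K)^{-k-l}$ in modulus. Summing over $k+l\ge2$ gives the first bound. If $z_1$ is real, only terms with $l\ge1$ contribute to the imaginary part, which gives the second. ∎

### C.2 Proof of Proposition 1

Let $\lambda$ be the eigenvalue and put $t=L/\lambda$, so that $|t|\le1/\varepsilon$. Lemma 4 applies with $z=(tw_r,itw_i)$, since the term $w_cJv$ is a multiple of $\mathbf 1$. Write $y=\xi+i\zeta$ with $\xi,\zeta\in\mathbb R^2$, and define $g$ by
$$\alpha=tw_r\xi,\qquad\beta=-tw_i\zeta .$$
The errors $e_u=\sum_jy_je_{uj}$ satisfy
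$$|\Re e_u|\le o(1)\big(t^2\|\xi\|+\|g\|\big),\qquad|\Im e_u|\le o(1)\,t^2\big(|w_i|\|\xi\|+\|\zeta\|\big).\tag{6}$$
The real part of (4) reads $\Re v_u=\Re\gamma+g\cdot X_u+\Re e_u$. The real and imaginary parts of (5) are
$$\Delta\xi=\delta\alpha^-+m\beta^++\Re e_0,\tag{7}$$
$$\Delta\zeta=tw_r\delta\zeta^-+tw_im\xi^++\Im e_0.\tag{8}$$

We claim that $t^2\|\xi\|=O(\|g\|)$. If $|w_r|\ge1/2$, this follows from the definition of $\alpha$. Otherwise $|w_i|\ge1/2$, and so $|t|\|\zeta\|\le2\|\beta\|$. Multiply (7) by $t^2$ and (8) by $t$. Using (6) and $m>0$, we get
$$t^2|\Delta\xi|+t^2|\xi^+|\le O(\|g\|)+o(1)\,t^2\|\xi\| .$$
Since $\|\xi\|=O(|\Delta\xi|+|\xi^+|)$, the claim follows. Thus $|\Re e_u|\le o(1)\|g\|$, which proves the first assertion.

By (6), $|w_rw_i\Im e_0|\le o(1)\|g\|$. Multiplying (8) by $-w_rw_i\Delta\alpha$ therefore gives
$$-w_rw_i\Delta\zeta\,\Delta\alpha=w_r^2\delta\beta^-\Delta\alpha-w_i^2m\alpha^+\Delta\alpha+o(1)\|g\|^2 .$$
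The left side equals $w_r^2\Delta\beta\,\Delta\xi$. By (7), this is
$$w_r^2(\delta\alpha^-+m\beta^+)\Delta\beta+o(1)\|g\|^2.$$
Rearranging proves the second assertion. Replacing $n_j/N$ by $\pi_j$ changes $U$ and $V$ by only $o(1)\|g\|^2$. ∎

### C.3 Convergent weights

**Lemma 5.** *Along a typical sequence, let $M=k_1(A+A^T)+k_2(A-A^T)+c\frac LNJ$ have convergent complex coefficients. Denote their limits by the same letters, and put*
$$Q=\begin{pmatrix}k_1a+c&k_1b+k_2m+c\\k_1b-k_2m+c&k_1a+c\end{pmatrix},\qquad B=Q\,\mathrm{diag}(\pi_1,\pi_2).$$
*Let $\Lambda\ne0$ be a simple eigenvalue of $B$, with eigenvector $y$. Then $M/L$ has a simple eigenvalue $\Lambda+o(1)$, and each remaining eigenvalue is within $o(1)$ of zero or of the other eigenvalue of $B$. The corresponding eigenvector $v$ can be scaled so that $\|v-y\|=o(\sqrt N)$. For any such scaling, uniformly in $u$,*
$$\Lambda v_u=\sum_jy_j(k_1T_u^j+k_2F_u^j)+cy^++o(1).\tag{9}$$
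*If $y_1\ne y_2$, then 2-means on $v$ has centers $y_j+o(1)$ and makes $o(N)$ errors.*

*Proof.* Take an orthonormal basis that begins with the two vectors $\mathbf 1_j/\sqrt{n_j}$. By (T1), $M/L$ is within $o(1)$ in norm of $B'\oplus0$, where $B'$ is a fixed matrix similar to $B$. Away from its spectrum, the resolvent of $B'\oplus0$ is bounded independently of $N$. This locates the eigenvalues of $M/L$. It also shows that the spectral projections of the two matrices for a small circle around $\Lambda$ differ by $o(1)$. Both projections thus have rank one, and $v$ can be scaled as claimed.

Apply Lemma 4 with $z\to(k_1,k_2)/\Lambda$ and $\gamma\to cy^+/\Lambda$. Since $\|Rv\|=o(\sqrt N)$, the two values of $(I-R)v$ converge to $y_1,y_2$. So (4) gives (9).

Finally, the centers $y_1,y_2$ have 2-means cost $o(N)$. Any solution of cost $o(N)$ must have a center within $o(1)$ of each $y_j$. It then assigns all but $o(N)$ vertices correctly. ∎

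## D Proofs of the main theorems

### D.1 Proof of Theorem 1

**Part (a).** Apply Lemma 5 with $(k_1,k_2,c)=(\omega_r,i\omega_i,-2\delta)$. By Appendix B.3, the estimated weights of LE-SC have the same limits. We have $\arg Q_{12}=\theta$ and
$$Q_{11}=2\big(a\log(a/b)-a+b\big)+2a\log(1/\rho)>0 .$$
The eigenvalues of $B$ are $\frac12(Q_{11}\pm|Q_{12}|)$. The larger one, $\Lambda$, is positive and strictly largest in modulus. The shift $w_cI$ tends to zero and does not affect this. An eigenvector for $\Lambda$ is
$$y=\big(\sin\tfrac\theta2-i\cos\tfrac\theta2,\ -\sin\tfrac\theta2-i\cos\tfrac\theta2\big).$$
By (9),
$$\Lambda\Re v_u=\cos\tfrac\theta2\,\big[r\omega_r(T_u^1-T_u^2)+\omega_i(F_u^1+F_u^2)\big]+o(1),\tag{10}$$
$$\Lambda\Im v_u=-\omega_r\cos\tfrac\theta2\,(T_u^1+T_u^2)+\omega_i\sin\tfrac\theta2\,(F_u^1-F_u^2)+\text{const}+o(1).\tag{11}$$
Write the bracket in (10) as $g_r\cdot X_u$. The entries of $v$ are bounded, and the bisector of the two centers converges to the imaginary axis. So 2-means follows the test $(g_r,0)$.

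Reversing the order of the four coordinates exchanges $\mu_1$ and $\mu_2$ and negates $g_r$. The two infima in $E(g_r,0)$ are therefore equal. Averaging (10) over $\mathcal C_1$ gives $g_r\cdot\mu_1>0$, and hence $g_r\cdot\mu_2<0$. Thus Slater's condition holds, and Lagrange duality gives
$$E(g_r,0)=\sup_{t\ge0}\sum_k\mu_{1k}\big(1-e^{-t(g_r)_k}\big)=D_{\rm SC}>0.$$
Lemma 3 now gives the exponent.

Let $x$ minimize $I_1$ on $\{g_r\cdot x\le0\}$, and let $x'$ be its reversal. Then $g_r\cdot x=g_r\cdot x'=0$ and $I_1(x)=I_2(x')=D_{\rm SC}$. The linear form in (11) is invariant under reversal and linearly independent of $g_r$.

Along a subsequence, any half-plane rounding either puts all vertices in one class or follows a test $(g,h)$, where $g$ is a nonzero combination of these two forms. In the second case $g\cdot x=g\cdot x'$, which forces $E(g,h)\le D_{\rm SC}$. The same holds for $(-g,-h)$, which corresponds to exchanging the labels. Lemma 3 completes part (a).

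For the correction $w_c=-w_rq$, we have instead $Q_{11}=\delta\omega_r$ and $Q_{12}=im\omega_i$. The algebraically largest eigenvalue of $B$ is $\frac12(\delta\omega_r+m\omega_i)$, which is positive by (1). The same argument applies with $\theta=\pi/2$, and 2-means follows $(g^*,h^*)$.

**Part (b).** By Lemma 1, $D_{\rm SC}=D$ exactly when $g_r=g^*$, that is, when $\omega_r=0$ or $r=1$. The first condition is $\rho=a/b$. The second is $\omega_rb=2\delta$, which is $\rho=(a/b)e^{1-a/b}$.

**Part (c).** By homogeneity, take $b=1$, and put $x=\sqrt a$. Convexity in $\rho$ gives
$$2D=(x-1)^2+x\big(2-\sqrt{2+2\rho}\big)\le(x-1)^2+(2-\sqrt2)\,x(1-\rho).\tag{12}$$
Let $r_0=\tan(\pi/8)=\sqrt2-1$ and $t_0=\operatorname{artanh}r_0=\frac12\log(1+\sqrt2)$. Direct evaluation gives
$$\min_te^{-r_0t}\cosh t=e^{-r_0t_0}\cosh t_0=1-\kappa .$$

The function $\Psi$ is concave, with maximum $2D$ at $P^*=(\omega_r,\omega_i)/4$. Hence $2D_{\rm SC}\ge\Psi(P_0)$ whenever the segment from $P_0$ to $P^*$ meets the ray through $(r\omega_r,\omega_i)$. We choose $P_0$ in three cases, using that $r\le1$ if and only if $\rho\le ae^{1-a}$.

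*Case 1: $r>1$.* Here $a\ne1$. The numbers $\omega_r$ and $\log a$ have the same sign: this is clear for $a>1$, and for $a<1$ we have $\rho>ae^{1-a}>a$. So we may take $P_0=(\log x,0)$, which gives $\Psi(P_0)=(x-1)^2$. Using $\log x\ge1-1/x$,
$$1-\rho\le\log(1/\rho)\le x^2-1-2\log x\le(x-1)^2(x+2)/x .$$
Thus $x(1-\rho)\le4(x-1)^2$ for $x\le2$. The same inequality is immediate for $x\ge2$. By (12), $D_{\rm SC}/D\ge1/4>\kappa$.

*Case 2: $r\le1$ and $a\le2$.* Take $P_0=\big(0,\operatorname{artanh}\frac s{a+1}\big)$. Then
$$\Psi(P_0)=a+1-\sqrt{(a+1)^2-s^2}\ge s^2/6 .$$
The function $\log(2-x)-3\log x+2x^2-2$ and its derivative vanish at $x=1$. Its second derivative $4+3x^{-2}-(2-x)^{-2}$ is positive on $(0,\sqrt2]$, so the function is nonnegative there. Hence
$$\rho^2\le x^4e^{2-2x^2}\le x(2-x),$$
which says that $(x-1)^2\le s^2$. Since $1-\rho\le s^2$, (12) gives $2D\le(2\sqrt2-1)s^2$. Therefore $D_{\rm SC}/D>1/11>\kappa$.

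*Case 3: $r\le1$ and $a\ge2$.* We have
$$\omega_r-2\delta=2(\log a-a+1)-\log(1-s^2)\le-\log(1-s^2)<s\omega_i .$$
The last inequality is $(1+s)\log(1+s)+(1-s)\log(1-s)>0$. So $\theta>\pi/4$ and $r>r_0$. Also $\omega_r-\omega_i=2\log\frac a{2(1-\eta)}>0$. It follows that
$$r_0<r\omega_r/\omega_i\le\omega_r/\omega_i,$$
and we may take $P_0=(r_0t_0,t_0)$. This gives
$$\Psi(P_0)=\kappa a+1-(1-sr_0)\,e^{r_0t_0}\cosh t_0 .$$
Here $\rho\le2/e$, so $s>2/3$ and $1-sr_0<3/4$. Moreover $e^{r_0t_0}\cosh t_0=1.318\ldots<4/3$. Thus $\Psi(P_0)\ge\kappa a$, while $2D\le a+1-\sqrt{2a}\le a$. Therefore $D_{\rm SC}/D\ge\kappa$.

*Sharpness.* Fix $a$ and let $\eta\to0$. Then $\omega_r/\omega_i\to1$ and $\theta\to\pi/4$, so $r\omega_r/\omega_i\to r_0$. Since $\Psi(t_1,t_2)\le1+a(1-e^{-t_1}\cosh t_2)$,
$$\limsup_{\eta\to0}\frac{D_{\rm SC}}D\le\frac{1+\kappa a}{a+1-\sqrt{2a}} .$$
The right side tends to $\kappa$ as $a\to\infty$. ∎

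### D.2 Proof of Theorem 2

**Part (a).** Consider a typical sequence with arbitrary weights, $\varepsilon$-outlier eigenvectors and half-plane roundings. It suffices to prove each bound along a further subsequence of any given subsequence. Normalize $w_r^2+w_i^2=1$, and absorb the rotation $\nu$ into $v$. Let $g_N$ be given by Proposition 1.

If $g_N=0$, then $\Re v$ is constant, and the rounding makes $\min(n_1,n_2)$ errors. Otherwise, pass to a subsequence on which $(w_r,w_i)$ converges, $g_N/\|g_N\|\to g$, and the normalized threshold $(h_N-\gamma_0)/\|g_N\|$ tends to some $h\in[-\infty,\infty]$. If $h$ is infinite, the rounding again puts all vertices in one class, by (T1).

If $h$ is finite, the rounding follows $(g,h)$. In the limit, $w_r^2U(g)=w_i^2V(g)$ with $w_r^2+w_i^2=1$. So $U(g)$ and $V(g)$ cannot have opposite signs, and the same is true for $-g$. Hence $E(g,h)$ and $E(-g,-h)$ are at most $D_{\rm Herm}$. Lemma 3 gives the error bound.

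For the statement about discs, use the notation of Appendix C.2 and scale $v$ so that $|t|\max_j|y_j|=1$. Along a subsequence, (4) becomes
$$v_u=\gamma+\Phi(X_u)+o(1)$$
for a fixed nonzero real-linear map $\Phi:\mathbb R^4\to\mathbb C$. By (T2), profiles become dense near $\mu_1$, so the diameter of the embedding is bounded below.

Suppose that the compact convex sets $\Phi(\{I_j\le D_{\rm Herm}\})$, $j=1,2$, were disjoint. A strictly separating line would give $g=\Re(\nu\Phi)\neq0$ and $h$ with $E(g,h)>D_{\rm Herm}$. But $g$ is the limit of the vectors $g_N$ constructed for $\nu v$, so $U(g)V(g)\ge0$. This contradicts the definition of $D_{\rm Herm}$. The two sets thus share a point. Applying (T2) to small balls around its two preimages gives the required disc.

Finally, let $a\ne b$ and $c=w_cN/L$. Form $Q$ as in Lemma 5 from the current coefficients $(w_r,iw_i,c)$. Then
$$|Q_{11}-Q_{12}|\ge\min(|\delta|,m),\qquad|Q_{11}|\ge|c|-a.$$
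Testing $H(w)$ against the community indicators and using (T1) gives $\|H(w)\|\ge\varepsilon_0(1+|c|)L$, with $\varepsilon_0>0$ independent of $w$. The shift $|w_c|=|c|L/N$ is negligible in comparison. So all top eigenvectors, with or without the shift, are $\varepsilon_0/2$-outliers. Apply the above with $\min(\varepsilon,\varepsilon_0/2)$.

**Part (b).** Put $k=\delta(\pi_1-\pi_2)/m$. The identity $f^-=(\pi_1-\pi_2)f^++2\pi_1\pi_2\Delta f$ gives
$$U+k^2V=-m(\beta^++k\alpha^+)(\Delta\beta-k\Delta\alpha),\qquad V=m\,\alpha^+\Delta\alpha .$$
The four linear factors on the right are linearly independent, and multiplication $\mathbb R^2\to\mathbb R$ is an open map. So $g\mapsto(U,V)$ is open, and $\{UV>0\}$ is dense in $\{UV\ge0\}$. By lower semicontinuity, there is a test with $E(g,h)>1$ and $U(g)V(g)>0$. By Lemma 1, it has $G:=\delta\alpha^-+m\beta^+>0$.

Choose $w_r,w_i>0$ with $w_r^2U(g)=w_i^2V(g)$. Since $V(g)\ne0$, both $\alpha^+$ and $\Delta\alpha$ are nonzero. Define
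$$y=\alpha/w_r-i\beta/w_i,\qquad\Lambda=w_rG/\Delta\alpha\ne0 .$$
Let $B_0$ be the matrix $B$ of Lemma 5 for the coefficients $(w_r,iw_i,0)$. Then
$$\Delta(B_0y)=G+i\Big(\frac{w_i}{w_r}m\alpha^+-\frac{w_r}{w_i}\delta\beta^-\Big)=G-i\,\frac{w_rG\Delta\beta}{w_i\Delta\alpha}=\Lambda\Delta y,$$
where the middle equality is $w_r^2U=w_i^2V$. Hence $\Lambda y-B_0y=\gamma(1,1)$ for some $\gamma\in\mathbb C$.

The matrix $B_0$ is self-adjoint for the inner product weighted by $\pi$. Pairing the last equation with $y$ therefore shows that $\gamma\overline{y^+}$ is real. Since $\alpha^+\ne0$, we have $y^+\ne0$, so $c=\gamma/y^+$ is real. With this $c$ we get $By=\Lambda y$. The eigenvalue is simple because $B$ is self-adjoint and $\Im Q_{12}=w_im\ne0$.

Lemma 5 now gives an outlier eigenvector of $H(w_r,w_i,cL/N)$ with
$$\Lambda\Re v_u=g\cdot X_u+c\,\Re y^++o(1).$$
A half-plane rounding of $v$ thus follows $(g,h)$, and by Lemma 3 it makes no errors.

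**Part (c).** The set $\{UV\ge0\}$ is a closed cone. By Lemma 1, $D_{\rm Herm}=D$ if it contains $g^*$, and $D_{\rm Herm}<D$ otherwise. By (2),
$$U(g^*)V(g^*)=4m\omega_i(\pi_1-\pi_2)^2\,\delta\,\omega_r^3 .$$
This is negative exactly when $\pi_1\ne\pi_2$ and $(a-b)\log\frac a{\rho b}<0$. The last condition is $\rho b<a<b$. ∎

### D.3 Proof of Theorem 3

Step 1 is the test with $\alpha=0$, $\beta=(1,1)$ and $h=0$. It has $g\cdot\mu_1=\pi_2m>0$ and $g\cdot\mu_2=-\pi_1m<0$. By Lemmas 1 and 3 it makes $o(N)$ errors, so the parameter estimates are consistent.

Lemma 5 therefore applies with limiting coefficients $(1,\iota,\Lambda-a)$, for which
$$Q=\begin{pmatrix}\Lambda&\Lambda-\delta+\iota m\\\Lambda-\delta-\iota m&\Lambda\end{pmatrix}.$$
By (1), $\Lambda\ne0$. Using $\iota^2m\omega_r=-\delta\omega_i$ and $2\Lambda\omega_r=\delta\omega_r+m\omega_i$, we find
$$Q_{12}y_2=(\delta\omega_r+m\omega_i-\Lambda\omega_r)+\frac{(\Lambda-\delta)\omega_i-\iota^2m\omega_r}{\iota}=\Lambda y_1 .$$
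In the same way, $Q_{21}y_1=\Lambda y_2$. Hence $By=\Lambda y$ for all $\pi_1,\pi_2$. Since $\operatorname{tr}B=\Lambda$, the other eigenvalue of $B$ is zero. So the eigenvector in Lemma 5 is the top eigenvector of $M$.

The same relations show that $y_1\ne0$: otherwise $y_2=0$ as well, contradicting $\Delta y=2\omega_r\neq0$. Replacing $\iota$ by $-\iota$ gives the corresponding statements for $M^T$ and $y'$.

By Lemma 5, the centers in Step 3 converge to $y_1,y_2$, up to a common scalar and up to order. With the correct order, $c_1y_2-c_2y_1\to0$. With the wrong order, it tends to $y_2^2-y_1^2=-4\omega_r\omega_i/\iota\neq0$. So Step 3 names the clusters correctly, and $(|S_1|-|S_2|)/N\to\pi_1-\pi_2$.

After Step 4, both $\|v-y\|$ and $\|v'-y'\|$ are $o(\sqrt N)$. Averaging (9) for $v$ and $v'$ gives, uniformly in $u$,
$$\frac\Lambda2(v_u+v_u')=g^*\cdot X_u+(\Lambda-a)\omega_r(\pi_1-\pi_2)+o(1).$$
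Step 5 therefore follows the test $(g^*,h^*)$. By Lemmas 1 and 3, its exponent is $D$. ∎
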